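# Action-Conditional Self-Prediction Provably Learns Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) agents train a state representation by predicting its own next value, given the action (BYOL-AC). The existing analysis of this method assumes uniform data and symmetric transition matrices with common eigenvectors. It describes the best critical point but does not show that training reaches it. We prove that randomly initialized BYOL-AC learns the features of every low-rank Markov decision process, provided the representation is moderately wider than the rank. Neither symmetry nor common eigenvectors are needed. For the ODE model of earlier work, a width of twice the rank gives exponential convergence from almost every initialization, and this threshold is sharp. The same convergence theorem covers BYOL-Π and BYOL-VAR. We then analyze the sample-based algorithm, with minibatches, a moving-average target network and weight decay on the predictor. For a fixed number of actions and any full-support data distribution, it learns the features in polynomial time, at a width that exceeds the rank by a polylogarithmic factor. The learned features support near-optimal planning for every reward.

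## 1 Introduction

An RL agent needs a representation in which the consequences of its actions can be predicted. Self-predictive methods build one by regressing the embedding of the next state on the embedding of the current state (Grill et al., 2020; Schwarzer et al., 2021; Guo et al., 2022). Because the learner produces its own targets, a small loss says little: a constant embedding predicts itself perfectly. The basic question is whether training nevertheless finds the features needed for control.

Tang et al. (2023) modeled training by a two-timescale ODE. They showed that the representation does not collapse, and that a trace objective increases when the transition matrix is symmetric. Khetarpal et al. (2024) extended this to action-conditional prediction. They identified the maximizers of three trace objectives, assuming uniform states, a uniform policy, and symmetric transition matrices with common eigenvectors. They left open whether these assumptions can be relaxed and whether convergence to the optimum can be guaranteed. Without symmetry the trace objective need not increase, so a different argument is required.

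In this work, we answer both questions for low-rank Markov decision processes (MDPs), the standard model for provable representation learning in RL (Du et al., 2019; Agarwal et al., 2020). Let $r$ be the dimension of the true feature space and $k$ the width of the representation.

We first study the unmodified ODEs with uniform states and arbitrary low-rank dynamics. If $k\ge 2r$, almost every trajectory converges exponentially to a representation that contains the true features (Theorem 1). For every $k<2r$, this can fail on an open set of initializations (Theorem 2).

Our main result concerns the sample-based algorithm with predictor weight decay (Theorem 3). It allows non-uniform states, state-dependent policies, approximately low-rank dynamics and a target network, and it bounds time and sample size by polynomials. Corollary 1 converts both guarantees into guarantees for control. To our knowledge, these are the first global learning guarantees for BYOL-AC with non-symmetric, non-commuting dynamics.

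The proofs strengthen the non-collapse property. A random initialization has a small overlap with every direction that matters for prediction, and we show that training cannot destroy this overlap. A learner that predicts its own features accurately must then be able to predict every function of the next state.

## 2 Preliminaries

**Reinforcement Learning.** The MDP has $n$ states, written as one-hot vectors $x,y\in\mathbb R^n$, and $A$ actions. Its transition matrices are $(T_a)_{xy}=p(y\mid x,a)$, and its discount is $\gamma\in[0,1)$. For a reward $R\in[0,1]^n$, the action values of a policy $\pi$ are $Q^\pi_a=R+\gamma T_aV^\pi$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

**Representation Learning.** A representation $\Phi\in\mathbb R^{n\times k}$, with $k\le n$, embeds $x$ as $\Phi^\top x$. Let $\Pi$ be the orthogonal projector onto its column span. We measure its quality by

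$$\mathcal E(\Phi):=\Big(\sum_a\|(I-\Pi)T_a\|_F^2\Big)^{1/2}.$$

Thus $\mathcal E(\Phi)=0$ exactly when $\mathbb E[f(y)\mid x,a]$ is linear in $\Phi^\top x$ for every action $a$ and every function $f$.

**Low-Rank MDPs.** We say that the MDP has rank $r$ if the columns of all the $T_a$ together span a space of dimension $r$. If $p(y\mid x,a)=\langle f(x,a),g(y)\rangle$ with $f,g$ taking values in $\mathbb R^{r_0}$, then $r\le r_0A$. A block MDP with $L$ latent states has $r\le L$.

**Random Initialization.** A random $\Phi_0$ is drawn uniformly from the matrices with $\Phi_0^\top\Phi_0=I$. We use the following standard fact. Related work is discussed in Appendix A, and all proofs are in Appendix B.

**Lemma 1 (Initial Overlap).** *Fix $W\in\mathbb R^{n\times m}$ with orthonormal columns. If $k\ge m$, then $W^\top\Pi_0W\succ0$ almost surely. If $k\ge16m$, then $W^\top\Pi_0W\succeq\frac{k}{9n}I$ with probability at least $1-2e^{-k/32}$.*

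### 2.1 The Three BYOL ODEs

The BYOL-AC loss is $\mathbb E\|P_a^\top\Phi^\top x-\operatorname{sg}(\Phi^\top y)\|^2$, where $\operatorname{sg}$ stops the gradient. In the ODE model, the predictors $P_a\in\mathbb R^{k\times k}$ are optimal at all times and $\Phi$ follows the negative semi-gradient.

Suppose that states are uniform, actions have state-independent probabilities $\pi_a>0$, and $\Phi_0^\top\Phi_0=I$. Then $\Phi_t^\top\Phi_t=I$ for all $t$, and $P_a=\Phi^\top T_a\Phi$ (Khetarpal et al., 2024). After rescaling time by $2/n$, the ODE is

$$\dot\Phi=(I-\Pi)M\Phi,\qquad M:=\sum_a\pi_aK_a\Pi K_a^\top, \tag{1}$$

with $K_a=T_a$. BYOL-Π uses a single predictor, and is Eq. 1 with $K_a=T^\pi:=\sum_b\pi_bT_b$. BYOL-VAR follows the difference of these two vector fields. Expanding the product shows that it is Eq. 1 with $K_a=T_a-T^\pi$.

## 3 Global Convergence of the BYOL ODEs

### 3.1 Twice the Rank Suffices

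Let $\mathcal U$ be the sum of the column spaces of the $K_a$. Let $r\ge1$ be its dimension and $U$ an orthonormal basis. Let $W_a$ be an orthonormal basis of $\mathcal W_a:=\mathcal U+\operatorname{range}(K_a^\top)$, which has dimension at most $2r$. Define

$$\sigma^2:=\lambda_{\min}\Big(\sum_a\pi_aU^\top K_aK_a^\top U\Big)>0,\qquad \mu_0:=\min_a\lambda_{\min}(W_a^\top\Pi_0W_a).$$

**Lemma 2 (Overlap Is Preserved).** *Let $W$ be an orthonormal basis of any subspace containing $\mathcal U$, and put $O_t:=W^\top\Pi_tW$. If $O_0\succ0$, then along Eq. 1,*

$$\|O_t^{-1}-I\|\le\|O_0^{-1}-I\|\,\exp\Big(-2\int_0^t\lambda_{\min}(W^\top M_sW)\,ds\Big).$$

*In particular, $\lambda_{\min}(O_t)\ge\lambda_{\min}(O_0)$.*

**Theorem 1 (Global Convergence).** *Suppose $k\ge\max_a\dim\mathcal W_a$, which holds whenever $k\ge2r$. For almost every orthonormal $\Phi_0$, we have $\mu_0>0$ and*

$$\|(I-\Pi_t)U\|^2\le\mu_0^{-1}e^{-2\mu_0\sigma^2t}\qquad\text{for all }t\ge0.$$

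*Moreover, $\Phi_t$ converges, and its limit spans $\mathcal U\oplus(\operatorname{span}\Phi_0\cap\mathcal U^\perp)$. If $k\ge32r$ and $\Phi_0$ is random, then $\mu_0\ge k/(9n)$ with probability at least $1-2Ae^{-k/32}$.*

For BYOL-AC, this gives $\mathcal E(\Phi_t)\to0$ exponentially in every MDP of rank at most $k/2$. The matrices $T_a$ may have complex eigenvalues or Jordan blocks, and they need not commute. For BYOL-VAR, only the effects of the actions need to have low rank, and $T^\pi$ is unrestricted.

**Remark 1 (The Two Unifying Views).** Khetarpal et al. (2024) relate their trace objectives to a model-free objective, which fits $K_aR$ and $K_a\Pi R$ by the features, and to a model-based objective, which fits $K_a$ by $\Phi P_a\Phi^\top$. At the limit in Theorem 1, the model-free objective is zero. The model-based error $K_a(I-\Pi)$ need not be zero, because the limit need not contain the row spaces. If the $K_a$ are symmetric, then $\mathcal W_a=\mathcal U$. In that case $k\ge r$ suffices and the trace objective reaches its global maximum, with or without common eigenvectors.

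### 3.2 Sharpness of the Hypotheses

**Theorem 2 (Lower Bounds).** *Consider Eq. 1 with a single action and $K=T$.*

*(a) For every $r$, there is an MDP of rank $r$ with $2r$ states such that, for every $k<2r$, a nonempty open set of initializations has $\mathcal E(\Phi_t)>1$ for all $t$.*

*(b) For even $n$ and $0<\beta\le1/4$, there is a transition matrix $T=(1-\beta)T'+\beta I$, with $T'$ of rank two, such that a random initialization has $\|(I-\Pi_t)T\|>1/4$ for all $t$ with probability at least $1-k/(n\beta)$.*

Part (a) shows that $2r$ is the exact threshold in terms of the rank. Part (b) shows that a perturbation of spectral norm $O(k/n)$ can already prevent the ODE from learning a dominant feature.

> **Key Insight.** The non-collapse identity $\Phi^\top\Phi=I$ allows a representation to ignore part of the dynamics. At width $2r$, the representation keeps a positive overlap with the row and column spaces of every transition matrix, and this forces it to learn the true features.

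## 4 Minibatch BYOL-AC with Non-Uniform Data

### 4.1 The Algorithm

Draw a random $\Phi_0$ and set the target network to $\Psi_0=\Phi_0$. At each step $j=0,\dots,J-1$, draw $B$ independent transitions $(x_i,a_i,y_i)$ with $(x_i,a_i)\sim d_j$. Choose the predictors to minimize

$$\frac1B\sum_{i=1}^B\|P_{a_i}^\top\Phi_j^\top x_i-\Psi_j^\top y_i\|^2+\lambda\sum_a\|P_a\|_F^2 .$$

Then take a gradient step on the encoder and update the target. To write this out, set

$$\hat D_a:=\frac1B\sum_{i:a_i=a}x_ix_i^\top,\qquad \hat C_a:=\frac1B\sum_{i:a_i=a}x_iy_i^\top,\qquad G_a:=\hat C_a\Psi_j-\hat D_a\Phi_jP_a .$$

We suppress the index $j$ on quantities indexed by $a$. The algorithm is

$$\lambda P_a=\Phi_j^\top G_a,\qquad \Phi_{j+1}=\Phi_j+h\sum_aG_aP_a^\top,\qquad \Psi_{j+1}=\frac{\tau\Psi_j+h\Phi_{j+1}}{\tau+h}. \tag{2}$$

Here $h$ is the step size and $H:=Jh$ is the training time. The parameter $\tau\ge0$ is the time constant of the moving average, and $\tau=0$ gives the plain stop-gradient.

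**Assumption 1 (Approximately Low Rank).** *There are matrices $\tilde T_a$, with columns in a common $r$-dimensional space $\mathcal U$, such that $\|T_a-\tilde T_a\|_F\le\zeta$.*

**Assumption 2 (Coverage).** *The distribution $d_j$ may depend on the past. It satisfies $0<\underline d\le d_j(x,a)\le\bar d$ and*

$$d_j(x,a)=\sum_{i=1}^q z_i(x)\,w_{j,i}(c(x),a),\qquad w_{j,i}\ge0,\qquad\sum_iw_{j,i}\le1,$$

*where the labels $c(x)\in\{1,\dots,L\}$ and the values $z_i(x)\in[\underline d,1]$ are fixed in advance.*

The algorithm does not know $c$ or $z$. The factorization only measures the complexity of the data. **Every fixed full-support distribution $d$ satisfies it**, with $L=1$, $q=A$ and $z_a=d(\cdot,a)$. The following cases have $q=1$.

| Data | $z(x)$ | $L$ |
|---|---|---|
| Any fixed state distribution, state-independent policies | probability of $x$ | $1$ |
| Any fixed state distribution, a fixed ε-greedy policy | probability of $x$ | $A$ |
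| Block MDP, adaptively chosen policies of the latent state | emission probability of $x$ | number of latent states |

**Assumption 3 (Hyperparameters).** *We have $\lambda\ge72n\bar d$ and $H\ge1$. For some $N\ge\max\{2^{10},1/\underline d,\lambda,H\}$,*

$$\zeta\le N^{-10},\qquad h\le N^{-10},\qquad B\ge N^{21}\log J,\qquad k\ge16r\big(A+L\,(12\log_2^2N)^q\big).$$

Replacing $(\Phi_0,\lambda)$ by $(s\Phi_0,s^2\lambda)$ multiplies every $\Phi_j$ by $s$. Hence any positive weight decay is allowed if the initialization is scaled down accordingly. When $\bar d=O(1/n)$, a constant weight decay works with the orthonormal initialization. We have not optimized the exponents.

### 4.2 What the Algorithm Learns

Put $\mu:=k/(9n)$, $\Gamma_j:=\sum_aP_aP_a^\top$ and $\Omega_j:=h\sum_{i<j}\Gamma_i$. Under Assumptions 1–3, the next four lemmas hold for all steps on a single event of probability at least $1-2/N$.

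First, weight decay on the predictor makes the encoder grow in each latent direction that the predictor uses.

**Lemma 3 (Growth).** *We have $\Phi_j^\top\Phi_j\succeq I+2\lambda\Omega_j$. Each of $\|\Phi_j\|^2$, $\|\Psi_j\|^2$ and $\lambda\operatorname{Tr}\Gamma_j$ is at most $6\lambda H/\underline d$.*

With non-uniform data, the updates do not stay in $\mathcal U$. They are nevertheless almost confined to a slightly larger space that does not depend on the run.

**Lemma 4 (Confinement).** *There is a deterministic subspace $\mathcal W$ of dimension at most $k/16$ that contains the row spaces of all $\tilde T_a$ and has the following property. If $W$ and $W_\perp$ are orthonormal bases of $\mathcal W$ and $\mathcal W^\perp$, then for every unit vector $v\in\mathbb R^k$,*

$$\|W_\perp^\top\Phi_jv\|\le\|W_\perp^\top\Phi_0v\|+\sqrt{\bar dk\,v^\top\Omega_jv}+3N^{-3}.$$

*Moreover, $\|W_\perp^\top\Phi_j\|\le2\sqrt k$ and $h\sum_{j<J}\sum_a\|W_\perp^\top G_a\|_F^2\le4\bar dk$.*

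The growth in Lemma 3 must therefore take place inside $\mathcal W$. This gives an analogue of Lemma 2.

**Lemma 5 (Overlap Is Preserved Under Non-Uniform Data).** *The matrix $X_j:=W^\top\Phi_j$ satisfies*

$$X_j^\top X_j\succeq X_0^\top X_0+\lambda\Omega_j-\tfrac\mu2I\qquad\text{and}\qquad X_jX_j^\top\succeq\tfrac\mu2I .$$

**Lemma 6 (Logarithmic Total Residual).** *We have $h\sum_{j<J}\sum_a\|G_a\|_F^2\le100\,\lambda k\log N$.*

**Theorem 3 (BYOL-AC Learns Low-Rank MDPs).** *Let Assumptions 1–3 hold, and let $\epsilon\ge1/N$. With probability at least $1-2/N$,*

$$\frac{\#\{j<J:\mathcal E(\Phi_j)>\epsilon\}}{J}\le 15000\,\log N\left(\frac{\lambda n}{\underline d^2\epsilon^2H}+\tau\sqrt{\frac{\lambda nk}{\underline dH}}\right).$$

To make this fraction at most $\delta$, it suffices to take $H$, $N$, $J$ and $B$ polynomial in $1/\underline d$, $\lambda$, $\tau$, $1/\epsilon$ and $1/\delta$. For a fixed number of actions and any fixed full-support data distribution, the required width is then $r\cdot\operatorname{polylog}N$. When $q=1$, it is $O(rA+rL\log^2N)$ for any number of actions.

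The proof also gives a stopping rule. On the same event, $\mathcal E(\Phi_j)\le\epsilon$ whenever

$$\|\Phi_j-\Psi_j\|\le\sqrt\mu/5\qquad\text{and}\qquad\sum_a\|G_a\|_F^2\le\epsilon^2\underline d^2\mu/16. \tag{3}$$

Both left-hand sides are observed during training.

**Remark 2 (Vector Observations).** The proof needs only $\|x\|,\|y\|\le1$ and second-moment matrices $D_a=\mathbb E[\mathbf 1_a\,xx^\top]$ that are diagonal in a fixed orthonormal basis, with diagonals as in Assumption 2. It therefore covers linear encoders of observations in the unit ball of $\mathbb R^n$, on any state space, under a fixed data distribution with a state-independent policy. In that setting, $\underline d$ and $\bar d$ bound the eigenvalues of the $D_a$, and $T_a=D_a^{-1}\mathbb E[\mathbf 1_a\,xy^\top]$ is the regression matrix, which has low rank in a low-rank MDP.

> **Key Insight.** Weight decay on the predictor turns accumulated prediction error into growth of a log-determinant. The encoder grows only polynomially, so the accumulated error is logarithmic in the training time.

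## 5 From Features to Control

**Corollary 1 (Planning for Every Reward).**

*(a) Suppose $\epsilon':=\sqrt n\,\mathcal E(\Phi)\le(1-\gamma)/2$. For every reward, projected value iteration*

$$Q_a\leftarrow R+\gamma\,\Pi T_a\max_bQ_b$$

*converges to a limit $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le2\epsilon'/(1-\gamma)^2$. At the BYOL-AC limit in Theorem 1, it computes $Q^*$ exactly.*

*(b) At the BYOL-VAR limit $\Phi_\infty$ in Theorem 1, every reward has an optimal policy of the form $x\mapsto\arg\max_a\theta_a^\top\Phi_\infty^\top x$.*

## 6 Discussion

**In summary,** a sufficiently wide self-predictive learner recovers the features of a low-rank MDP from a random start. Symmetry and common eigenvectors are unnecessary. With predictor weight decay, uniform states and a uniform policy are unnecessary as well.

The **key takeaway** is that width affects what training finds, even after it is large enough to represent the solution. A width of $r$ can represent the true features, but the ODE needs $2r$ to find them in every MDP of rank $r$.

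**Future work** could address several limitations. We do not settle the unregularized case $\lambda=0$ with non-uniform data. Theorem 3 controls most iterates rather than the last one, and its exponents are large. Its width bound is exponential in $A$ for completely general policies. Finally, our encoders and predictors are linear, and the predictors are fitted exactly on each minibatch.

# Appendix

## A Related Work

**Self-Predictive Learning in RL.** The ODE framework and the non-collapse identity are due to Tang et al. (2023). Ni et al. (2024) and Khetarpal et al. (2024) add action conditioning. Lawson et al. (2025) and Bagatella et al. (2025) relate multi-step variants to factorizations of successor measures. Voelcker et al. (2024) show that non-dominant invariant subspaces are unstable for a single diagonalizable matrix with positive eigenvalues. Senge (2026) reports results on which critical point is reached for a single symmetric matrix. The sign obstruction in Theorem 2(b) is the one behind the two-state example of Tang et al. (2023), and we claim no novelty for that mechanism.

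**Non-Contrastive Training Dynamics.** Tian et al. (2021) established balance relations between the encoder and the predictor, and emphasized the role of weight decay. The Gram identity behind Lemma 3 is of this type. Littwin et al. (2024) solve the dynamics for simultaneously diagonal covariances. Ponce et al. (2025) study equilibria and their local stability, and show that the dynamics are generally not a gradient flow.

**Low-Rank MDPs.** Agarwal et al. (2020) and Modi et al. (2021) learn features from general function classes and also handle exploration. Their algorithms call optimization oracles. We assume coverage and analyze the gradient updates of a bootstrapped loss.

**Techniques.** Lemma 2 applies the classical Riccati analysis of Oja's flow (Yan et al., 1994) to a matrix that depends on the current representation. Separating signal from initialization is common in overparameterized matrix factorization (Stöger and Soltanolkotabi, 2021). Lemma 4 borrows the principle that analytic dependence on a parameter yields low-dimensional approximations (Cohen and DeVore, 2015). Lemma 6 uses the elliptical potential argument (Abbasi-Yadkori et al., 2011).

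## B Proofs

### B.1 Proofs of Sections 2 and 3: The ODEs

#### B.1.1 Proof of Lemma 1

By rotation invariance, we may let $\Pi_0$ project onto the first $k$ coordinates and take $W=G(G^\top G)^{-1/2}$, where $G$ is an $n\times m$ standard Gaussian matrix. Let $G_1$ consist of its first $k$ rows. Then

$$\lambda_{\min}(W^\top\Pi_0W)\ge\sigma_{\min}(G_1)^2/\sigma_{\max}(G)^2,$$

which is almost surely positive if $k\ge m$.

For a $p\times m$ standard Gaussian matrix with $p\ge m$, each of the events $\sigma_{\min}<\sqrt p-\sqrt m-t$ and $\sigma_{\max}>\sqrt p+\sqrt m+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt k/4$. If $k\ge16m$, then with the stated probability $\sigma_{\min}(G_1)\ge\sqrt k/2$ and $\sigma_{\max}(G)\le3\sqrt n/2$. ∎

#### B.1.2 Proof of Lemma 2

Eq. 1 gives $\dot\Pi=M\Pi+\Pi M-2\Pi M\Pi$. The matrix $M$ is positive semidefinite with range in $\mathcal U$. Hence $M=W\tilde MW^\top$, where $\tilde M:=W^\top MW\succeq0$, and

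$$\dot O=\tilde MO+O\tilde M-2O\tilde MO.$$

As long as $O$ is invertible, $Z:=O^{-1}-I\succeq0$ satisfies $\dot Z=-\tilde MZ-Z\tilde M$. Therefore $Z_t=\Xi_tZ_0\Xi_t^\top$, where $\dot\Xi=-\tilde M\Xi$ and $\Xi_0=I$. The bound follows from $\|\Xi_t\|\le\exp(-\int_0^t\lambda_{\min}(\tilde M_s)\,ds)$.

Since $\|Z\|=\lambda_{\min}(O)^{-1}-1$, the bound gives $\lambda_{\min}(O_t)\ge\lambda_{\min}(O_0)$. By continuity, $O_t$ never becomes singular. ∎

#### B.1.3 Proof of Theorem 1

Lemma 1 and a union bound give both claims about $\mu_0$. By Lemma 2, $W_a^\top\Pi_tW_a\succeq\mu_0I$ for all $t$. Since $K_a=K_aW_aW_a^\top$, it follows that

$$K_a\Pi_tK_a^\top\succeq\mu_0K_aK_a^\top,\qquad\text{so}\qquad U^\top M_tU\succeq\mu_0\sigma^2I.$$

Now apply Lemma 2 with $W=U$. Here $O_0\succeq\mu_0I$, because $\mathcal U\subseteq\mathcal W_a$. We obtain

$$\|(I-\Pi_t)U\|^2=\|I-O_t\|\le\|O_t^{-1}-I\|\le\mu_0^{-1}e^{-2\mu_0\sigma^2t}.$$

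The speed $\|\dot\Phi_t\|\le\|(I-\Pi_t)U\|\,\|M_t\|$ is integrable. Hence $\Phi_t$ converges, and the span of the limit contains $\mathcal U$.

If $\Phi_0v\in\mathcal U^\perp$, then the constant function $\Phi_0v$ solves the linear equation $\dot u=(I-\Pi_t)M_tu$. By uniqueness, $\Phi_tv=\Phi_0v$ for all $t$. These vectors form a space of dimension $k-r$, since $U^\top\Phi_0$ has rank $r$. This identifies the span of the limit. ∎

#### B.1.4 Proof of Theorem 2

**(a)** Take states $(i,0)$ and $(i,1)$ for $i=1,\dots,r$, and let both move to $(i,0)$. Let $U$ and $V$ have columns $(e_{i0}+e_{i1})/\sqrt2$ and $(e_{i0}-e_{i1})/\sqrt2$, respectively. Then $T=U(U+V)^\top$ and $\mathcal E(\Phi)\ge\sqrt2\,\|(I-\Pi)U\|$. The claim is immediate for $k<r$, so assume $r\le k<2r$.

Let $\Theta_0$ be a basis of $(\operatorname{span}\Phi_0)^\perp$, and let $\dot\Theta=-M\Theta$. Since

$$\tfrac{d}{dt}(\Phi^\top\Theta)=-(\Phi^\top M\Phi)(\Phi^\top\Theta),$$

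the matrix $\Theta_t$ is a basis of $(\operatorname{span}\Phi_t)^\perp$ for all $t$.

Write $\Theta=Up+Vq$ with $p,q\in\mathbb R^{r\times(2r-k)}$. The matrix $q$ is constant, because $V^\top M=0$. On an open set of initializations it has full column rank, and we choose the basis so that $q^\top q=I$. Then $I-\Pi=\Theta(I+p^\top p)^{-1}\Theta^\top$, which gives

$$\dot p=-\big[2I-(p+q)(I+p^\top p)^{-1}(p+q)^\top\big]p.$$

Put $\alpha:=q^\top p$. Using $(p+q)^\top p=(I+p^\top p)+(\alpha-I)$, we find

$$\tfrac{d}{dt}(\alpha-I)=\big[(\alpha+I)(I+p^\top p)^{-1}-I\big](\alpha-I).$$

By Liouville's formula, the sign of $\det(I-\alpha)$ is constant in time. It is negative on a nonempty open set of initializations, for example near $p=q\operatorname{diag}(2,0,\dots,0)$.

On that set, $\alpha_t$ always has a real eigenvalue greater than one. Hence $\|p_t\|>1$, and

$$\|(I-\Pi_t)U\|^2=\|p_t(I+p_t^\top p_t)^{-1}p_t^\top\|>1/2.$$

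**(b)** Let $o=\mathbf 1/\sqrt n$, and choose $u\in\{\pm1/\sqrt n\}^n$ orthogonal to $o$. The matrix $T'=oo^\top-uu^\top$ is stochastic and has rank two.

By Markov's inequality, $\|\Phi_0^\top u\|^2<\beta$ with probability at least $1-k/(n\beta)$. In that case $P:=\Phi^\top T\Phi$ is initially positive definite. Since $T$ is symmetric, $\dot P=SP+PS$ with $S=\Phi^\top T(I-\Pi)T\Phi$. So $P_t$ is congruent to $P_0$ and remains positive definite.

The inequality $T\preceq I-2(1-\beta)uu^\top$ now gives $\|\Phi_t^\top u\|^2<2/3$. Therefore

$$\|(I-\Pi_t)Tu\|=(1-2\beta)\|(I-\Pi_t)u\|>1/4.\qquad∎$$

### B.2 Proofs of Section 4: Minibatch BYOL-AC

#### B.2.1 The Subspace and the Good Event

Write $D_a:=\operatorname{diag}(d_j(\cdot,a))$. Since $nA\underline d\le1$, each of $n$, $A$, $k$ and $r$ is at most $N$. Also $\bar d\ge1/N$ and $1/\mu\le9N$. Finally, $\underline d\,\|T_a\|_F^2\le\|D_a^{1/2}T_a\|_F^2\le\mathbb E\|y\|^2\le1$, so $\|\tilde T_a\|\le N$.

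Partition the states into *cells*. Two states are in the same cell if they have the same label $c(x)$ and, for every $i$, their values $z_i(x)$ lie in the same dyadic interval $(2^{-s_i-1},2^{-s_i}]$. There are at most $L(1+\log_2N)^q$ cells.

Put $\ell:=\lceil10\log_2N\rceil$. Let $\mathcal W$ be spanned by the row spaces of the $\tilde T_a$ and by all vectors

$$x\mapsto\mathbf 1[x\in\mathcal C]\;p(z(x))\;u(x),$$

where $\mathcal C$ is a cell, $u\in\mathcal U$, and $p$ is a polynomial in $q$ variables of degree at most $\ell$. This space is deterministic, and

$$\dim\mathcal W\le rA+rL\big((1+\log_2N)(\ell+1)\big)^q\le k/16.$$

By Lemma 1, $X_0X_0^\top\succeq\mu I$ except with probability $2e^{-k/32}\le1/N$.

Given the past, $\hat D_a$ and $\hat C_a$ are averages of $B$ independent matrices of Frobenius norm at most one, with means $D_a$ and $D_aT_a$. The expected Frobenius deviation of such an average is at most $B^{-1/2}$. By the bounded differences inequality, the deviation exceeds $B^{-1/2}+t$ with probability at most $e^{-Bt^2/2}$. Take $t=N^{-10}/2$, and note that $J\ge N^{10}$. A union bound gives

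$$\|\hat D_a-D_a\|_F\le N^{-10},\qquad\|\hat C_a-D_aT_a\|_F\le N^{-10}\qquad\text{for all }j,a, \tag{4}$$

except with probability $2AJ^{1-N/8}\le1/N$. In particular, $\hat D_a\succeq(\underline d/2)I$.

We work on the intersection of these two events. The rest of the argument is deterministic.

#### B.2.2 Proof of Lemma 3

Put $\Delta_j:=\sum_aG_aP_a^\top$ and $g_j:=\|\Phi_j^\top\Phi_j\|_F$. Eq. 2 gives

$$\Phi_{j+1}^\top\Phi_{j+1}=\Phi_j^\top\Phi_j+2h\lambda\Gamma_j+h^2\Delta_j^\top\Delta_j. \tag{5}$$

This proves the lower bound and shows that $\|\Phi_j\|$ is nondecreasing. Since $\Psi_j$ is a convex combination of $\Phi_0,\dots,\Phi_j$, we have $\|\Psi_j\|^2\le\|\Phi_j\|^2\le g_j$.

Let $\rho_i:=\Psi_j^\top y_i-P_{a_i}^\top\Phi_j^\top x_i$, so that $G_a=\frac1B\sum_{i:a_i=a}x_i\rho_i^\top$. Expand $\|\Psi_j^\top y_i\|^2$ and use $\Phi_j^\top G_a=\lambda P_a$ for the cross term:

$$\sum_a\|\hat D_a^{1/2}\Phi_jP_a\|_F^2+\frac1B\sum_i\|\rho_i\|^2+2\lambda\operatorname{Tr}\Gamma_j=\frac1B\sum_i\|\Psi_j^\top y_i\|^2\le g_j.$$

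It follows that

$$\sum_a\|\Phi_jP_a\|_F^2\le2g_j/\underline d,\qquad\sum_a\|G_a\|_F^2\le g_j,\qquad\lambda\operatorname{Tr}\Gamma_j\le g_j.$$

Consequently $\|\Delta_j\|_F^2\le g_j^2/\lambda$, and

$$\|\Phi_j^\top\Phi_j+2h\lambda\Gamma_j\|_F^2\le g_j^2+8h\lambda g_j/\underline d+4h^2g_j^2\le\big(g_j+4h\lambda/\underline d+2h^2g_j\big)^2.$$

By Eq. 5,

$$g_{j+1}\le g_j+4h\lambda/\underline d+h^2g_j(2+g_j/\lambda).$$

Initially $g_0=\sqrt k\le\lambda/\underline d$. If $g_j\le6\lambda H/\underline d$, the last term is at most $(h\lambda/\underline d)\cdot6hH(2+6N^2)\le h\lambda/\underline d$. By induction, $g_j\le(1+5jh)\lambda/\underline d\le6\lambda H/\underline d$ for all $j\le J$. ∎

We will use the cruder consequences

$$\|\Phi_j\|,\|\Psi_j\|\le N^2,\qquad\operatorname{Tr}\Gamma_j\le N^3,\qquad\sum_a\|P_a\|_F\le N^2. \tag{6}$$

#### B.2.3 Proof of Lemma 4

**Step 1: Splitting the update.** Define $E_a:=G_a-D_a(\tilde T_a\Psi_j-\Phi_jP_a)$. Assumption 1 and Eqs. 4 and 6 give

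$$\|E_a\|_F=\|(\hat C_a-D_a\tilde T_a)\Psi_j-(\hat D_a-D_a)\Phi_jP_a\|_F\le2N^{-6}.$$

Let $\mathcal K_j(Y):=\sum_aD_aYP_aP_a^\top$. For the Frobenius inner product, this operator is self-adjoint and positive semidefinite, with norm at most $N^3$. Hence $0\preceq h\mathcal K_j\preceq I$. The encoder update is

$$\Phi_{j+1}=(I-h\mathcal K_j)\Phi_j+h\sum_aD_a\tilde T_a\Psi_jP_a^\top+h\sum_aE_aP_a^\top.$$

Using the predictors and targets of the actual run, define

$$Y_0=\Phi_0,\qquad Y_{j+1}=(I-h\mathcal K_j)Y_j,$$

$$S_0=0,\qquad S_{j+1}=(I-h\mathcal K_j)S_j+h\sum_aD_a\tilde T_a\Psi_jP_a^\top.$$

Since $I-h\mathcal K_j$ is nonexpansive, $\|\Phi_j-Y_j-S_j\|_F\le H\cdot2N^{-6}\cdot N^2\le2N^{-3}$.

**Step 2: The initialization term dissipates.** Because $0\preceq h\mathcal K_j\preceq I$,

$$\|Y_{j+1}\|_F^2\le\|Y_j\|_F^2-h\sum_a\|D_a^{1/2}Y_jP_a\|_F^2.$$

Summing over $j$ gives

$$\|Y_j\|_F^2\le k,\qquad h\sum_{j<J}\sum_a\|D_aY_jP_a\|_F^2\le\bar dk. \tag{7}$$

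The vector $(\Phi_0-Y_j)v$ is the sum, over steps $i<j$, of $h\sum_a(D_aY_iP_a)(P_a^\top v)$. By Cauchy–Schwarz,

$$\|(Y_j-\Phi_0)v\|\le\sqrt{\bar dk\,v^\top\Omega_jv}. \tag{8}$$

**Step 3: The signal term is close to $\mathcal W$.** Fix a cell with label $c$ and dyadic indices $s_i$. For a state $x$ in it, write $z_i(x)=2^{-s_i}(1-\xi_i(x))$, where $\xi(x)\in[0,1/2)^q$. For $\xi\in\mathbb C^q$, define

$$\delta_{j,a}(\xi):=\sum_i2^{-s_i}(1-\xi_i)\,w_{j,i}(c,a).$$

Then $\delta_{j,a}(\xi(x))=d_j(x,a)$. Let $U$ be an orthonormal basis of $\mathcal U$. Define $k\times r$ matrix polynomials by $F_0=0$ and

$$F_{j+1}(\xi)=\big(I-hM_j(\xi)\big)F_j(\xi)+h\sum_a\delta_{j,a}(\xi)P_a\Psi_j^\top\tilde T_a^\top U,$$

where $M_j(\xi):=\sum_a\delta_{j,a}(\xi)P_aP_a^\top$. The predictors and targets are held fixed as $\xi$ varies. The $D_a$ are diagonal and $\tilde T_a=UU^\top\tilde T_a$. Reading the recursion for $S_j$ row by row therefore gives

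$$S_j^\top x=F_j(\xi(x))\,U^\top x.$$

Suppose $\max_i|\xi_i|\le1$. Then $\operatorname{Re}\delta_{j,a}\ge0$ and $|\delta_{j,a}|\le2$. So $M_j+M_j^*\succeq0$ and $\|M_j\|\le2N^3$, which gives $\|I-hM_j\|^2\le1+4h^2N^6$. Any product of at most $J$ such factors has norm at most $\exp(2hHN^6)\le2$. Each forcing term has norm at most $2hN^5$. Hence $\|F_j(\xi)\|\le4N^6$ on this polydisc.

Apply Cauchy's estimate to $\theta\mapsto F_j(2\theta\xi(x))$ on the unit disc. The homogeneous part of $F_j$ of degree $i$, evaluated at $\xi(x)$, has norm at most $4N^62^{-i}$. Deleting all terms of degree at least $\ell$ therefore changes $F_j(\xi(x))$ by at most $8N^62^{-\ell}\le8N^{-4}$.

Do this in every cell, and call the resulting matrix $\tilde S_j$. Since $\sum_x\|U^\top x\|^2=r$, we have $\|S_j-\tilde S_j\|_F\le8N^{-4}\sqrt r\le N^{-3}$. Thus

$$\Phi_j=Y_j+\tilde S_j+Z_j,\qquad\|Z_j\|_F\le3N^{-3}. \tag{9}$$

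On each cell, $\xi$ is affine in $z$, and multiplication by $D_a$ raises the degree by at most one. The columns of $\tilde S_j$, $D_a\tilde S_j$ and $D_a\tilde T_a$ therefore lie in $\mathcal W$.

**Step 4: The three bounds.** Eq. 9 gives $W_\perp^\top\Phi_j=W_\perp^\top(Y_j+Z_j)$. The first two bounds follow from Eqs. 8 and 7, respectively. Similarly,

$$W_\perp^\top G_a=W_\perp^\top(E_a-D_aY_jP_a-D_aZ_jP_a).$$

By Eqs. 6 and 7,

$$h\sum_{j<J}\sum_a\|W_\perp^\top G_a\|_F^2\le3\big(4HAN^{-12}+\bar dk+9HN^{-3}\big)\le4\bar dk.\qquad∎$$

#### B.2.4 Proof of Lemma 5

Fix a unit vector $v$. Put $\omega:=v^\top\Omega_jv$ and $b:=\sqrt{\bar dk\omega}+3N^{-3}$. By Lemmas 3 and 4, and because $\|W_\perp^\top\Phi_0v\|\le1$,

$$\|X_jv\|^2\ge1+2\lambda\omega-\big(\|W_\perp^\top\Phi_0v\|+b\big)^2\ge\|X_0v\|^2+2\lambda\omega-2b-b^2.$$

The inequality $2\sqrt{\bar dk\omega}\le\lambda\omega/2+2\bar dk/\lambda$ gives

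$$2b+b^2\le\Big(\frac\lambda2+2\bar dk\Big)\omega+\frac{2\bar dk}{\lambda}+7N^{-3}\le\lambda\omega+\frac\mu4+\frac\mu4.$$

The last step uses $\lambda\ge72n\bar d$ and $\mu\ge1/(9N)$. This proves the first claim.

Let $m:=\dim\mathcal W$. The $m$-th largest eigenvalue of $X_0^\top X_0$ is at least $\mu$. By Weyl's inequality, that of $X_j^\top X_j$ is at least $\mu/2$. Since $X_j$ has $m$ rows, this is the second claim. ∎

#### B.2.5 Proof of Lemma 6

Put $\Lambda_j:=\mu I+\lambda\Omega_j$. Lemma 5 gives $\Lambda_j\preceq X_j^\top X_j+\frac{3\mu}2I$, and so

$$X_j\Lambda_j^{-1}X_j^\top\succeq X_jX_j^\top\big(X_jX_j^\top+\tfrac{3\mu}2I\big)^{-1}\succeq\tfrac14I.$$

The first equation in Eq. 2 can be written as

$$X_j^\top W^\top G_a=\lambda P_a-\Phi_j^\top W_\perp W_\perp^\top G_a.$$

Using $\Lambda_j\succeq\mu I$ and $\|W_\perp^\top\Phi_j\|^2\le4k$, we obtain

$$\|W^\top G_a\|_F^2\le4\|\Lambda_j^{-1/2}X_j^\top W^\top G_a\|_F^2\le8\lambda^2\|\Lambda_j^{-1/2}P_a\|_F^2+288n\,\|W_\perp^\top G_a\|_F^2. \tag{10}$$

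Let $u_j:=h\lambda\operatorname{Tr}(\Lambda_j^{-1}\Gamma_j)$. By Eq. 6, $u_j\le9hN^5\le1$, so $u_j\le2\log(1+u_j)$. Since $\Lambda_{j+1}=\Lambda_j+h\lambda\Gamma_j$, we also have $\det\Lambda_{j+1}\ge(1+u_j)\det\Lambda_j$. Lemma 3 gives $\lambda\|\Omega_J\|\le3N^3$. Therefore

$$\sum_{j<J}u_j\le2\log\det(\Lambda_J/\mu)\le2k\log(1+27N^4)\le10k\log N.$$

Sum Eq. 10 over $j$ and $a$, add the components in $\mathcal W^\perp$, and apply Lemma 4:

$$h\sum_{j<J}\sum_a\|G_a\|_F^2\le80\lambda k\log N+(288n+1)\cdot4\bar dk\le100\lambda k\log N.\qquad∎$$

#### B.2.6 Proof of Theorem 3

**Eq. 3 implies a small error.** By Lemma 5 and the first condition in Eq. 3, the matrix $W^\top\Psi_j$ has full row rank, with smallest singular value at least $(1/\sqrt2-1/5)\sqrt\mu\ge\sqrt\mu/2$.

We have $\tilde T_a=\tilde T_aWW^\top$ and $(I-\Pi_j)\Phi_j=0$. The definition of $E_a$ then gives

$$\big[(I-\Pi_j)\tilde T_aW\big]\,W^\top\Psi_j=(I-\Pi_j)D_a^{-1}(G_a-E_a).$$

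Hence

$$\|(I-\Pi_j)\tilde T_a\|_F\le\frac{2}{\underline d\sqrt\mu}\big(\|G_a\|_F+2N^{-6}\big).$$

Add the approximation error $\zeta$ and combine the actions. By the second condition in Eq. 3,

$$\mathcal E(\Phi_j)\le\frac{2}{\underline d\sqrt\mu}\Big(\sum_a\|G_a\|_F^2\Big)^{1/2}+13N^{-4}\le\frac\epsilon2+\frac\epsilon2.$$

**The second condition rarely fails.** By Lemma 6 and Markov's inequality, the fraction of steps at which it fails is at most

$$\frac{100\lambda k\log N}{H}\cdot\frac{16}{\epsilon^2\underline d^2\mu}=\frac{14400\,\lambda n\log N}{\underline d^2\epsilon^2H}.$$

**The first condition rarely fails.** Substituting $P_a=\Phi_j^\top G_a/\lambda$ into Eq. 2 gives

$$\Phi_{j+1}-\Phi_j=\frac h\lambda\sum_aG_aG_a^\top\Phi_j.$$

By Lemmas 3 and 6,

$$\sum_{j<J}\|\Phi_{j+1}-\Phi_j\|\le100k\log N\sqrt{6\lambda H/\underline d}.$$

The target update gives $\Phi_{j+1}-\Psi_{j+1}=\frac{\tau}{\tau+h}\big[(\Phi_{j+1}-\Phi_j)+(\Phi_j-\Psi_j)\big]$. Summing the resulting geometric series,

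$$\frac1J\sum_{j<J}\|\Phi_j-\Psi_j\|\le\frac\tau H\sum_{j<J}\|\Phi_{j+1}-\Phi_j\|.$$

By Markov's inequality, $\|\Phi_j-\Psi_j\|>\sqrt\mu/5$ on at most a fraction $4000\,\tau\log N\sqrt{\lambda nk/(\underline dH)}$ of the steps. Adding the two fractions proves the theorem. ∎

### B.3 Proof of Section 5: Corollary 1

**(a)** For every $f$, we have $\|(I-\Pi)T_af\|_\infty\le\mathcal E(\Phi)\|f\|\le\epsilon'\|f\|_\infty$. The projected Bellman operator is therefore a sup-norm contraction with modulus at most $\gamma(1+\epsilon')\le(1+\gamma)/2$. It moves $Q^*$ by at most $\epsilon'\|V^*\|_\infty\le\epsilon'/(1-\gamma)$. Its fixed point is thus within $2\epsilon'/(1-\gamma)^2$ of $Q^*$.

**(b)** We have $Q_a^*-\sum_b\pi_bQ_b^*=\gamma(T_a-T^\pi)V^*\in\mathcal U$. By Theorem 1, this vector equals $\Phi_\infty\theta_a$ for some $\theta_a$. The subtracted term does not depend on $a$, so $\theta_a^\top\Phi_\infty^\top x$ and $Q_a^*(x)$ have the same maximizing actions. ∎
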